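# When Does Support Prevent Overfitting? Sharp 0-1 Bounds for Association Rules and Sequential Event Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the training accuracy of an association rule algorithm can be trusted. Rudin, Letham, Kogan and Madigan (2012) showed that a minimum support threshold θ and the parameter K of their "adjusted confidence" each give generalization for a margin loss. We ask what these parameters do for the 0-1 loss, and determine the worst-case expected gap between test and training error up to universal constants. Suppose there are m training baskets and n allowed left-hand sides.

For binary classification, the adjusted confidence algorithm has gap of order $\min\{1,\sqrt{n/m},\sqrt m/K\}$ when $K\le m$ and $\ln n\le\max(K,\sqrt m)$. Thus K has no effect on the order until it passes $\sqrt m$, after which the algorithm generalizes with exponentially many rules, with no margin and no assumption on the distribution. A minimum support threshold as large as $0.4m$ leaves the order at $\min\{1,\sqrt{n/m}\}$.

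For sequential event prediction with baskets of length at most T, neither parameter helps: the order is $\min\{1,\sqrt{nT/m}\}$ once T exceeds a constant multiple of $\ln n$. The upper bound holds for all max-score recommenders and does not depend on the number of items.

**Keywords:** statistical learning theory, algorithmic stability, association rules, sequence prediction, anti-concentration

## 1. Introduction

Our goal is to find out when a ranked list of association rules predicts as well on new data as on the data used to rank it. Consider an online grocery store that ranks rules such as *flour and eggs* → *butter* using past orders, replays those orders, and counts how often the top recommendation was right. The count may be optimistic, since each order helped to rank the rules that were tested on it. The usual protection is to favor rules with large support, whose scores no single order can move very far.

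Rudin et al. (2012), whom we call RLKM, made this precise for two algorithms. One discards rules with support below θ and ranks the rest by confidence. The other ranks rules by adjusted confidence, which adds K to the denominator of the confidence. Their bounds in θ and K concern a continuous loss with a margin parameter γ, and they become vacuous as γ tends to 0. Their one bound without a margin is a VC bound for classification, which involves neither θ nor K.

This leaves open whether support does anything for the quantity the store measures. A small change in scores changes a prediction whenever the two leading rules are nearly tied. We therefore ask: *can θ or K alone guarantee that the fraction of mistakes on the training set is close to the fraction on new data?*

The answer separates the two algorithms, and it also separates the two prediction problems. In classification, the number of positive training examples fluctuates by about $\sqrt m$. This moves all positive rules in one direction and all negative rules in the other, by a relative amount of about $1/\sqrt m$. Under the adjusted confidence, one example moves the leading rules by a relative amount of about $1/K$. When $K\gg\sqrt m$, the sample's own randomness makes near ties unlikely. A support threshold does not have this effect, because it does not limit the influence of one counterexample on a rule of confidence 1. In sequential event prediction, competing items can occur in the same baskets, so their fluctuations can cancel.

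The contributions are: 1) a distribution-free stability theorem for the *predictions* of the adjusted confidence classifier, 2) matching lower bounds, which locate a transition at $K=\sqrt m$ and show that thresholds up to $0.4m$ have no such transition, 3) a uniform bound for sequential event prediction that is free of the catalogue size, with a proof that both algorithms attain it.

Section 2 defines the algorithms. Section 3 states the results and Section 4 proves them. Section 5 discusses related work. Appendix A collects elementary facts about binomial variables.

## 2. Algorithms and Notation

Let $\mathcal X$ be a finite set of items and A a collection of itemsets, the allowed left-hand sides, with $\varnothing\in A$. The training set $S=(z_1,\dots,z_m)$ is drawn iid from $\mathcal D$. We write $\#a$ for the number of training baskets containing a, and $\#(a\cup b)$ for the number that also have item or label b. The score of the rule $a\to b$ is

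$$f_{S,K,\theta}(a,b):=\frac{\#(a\cup b)}{\#a+K}\quad\text{if }\#a\ge\theta,\qquad\text{and }0\text{ otherwise},$$

with $0/0:=0$. The *adjusted confidence algorithm* is the case $\theta=0$. The *max confidence, min support algorithm* is the case $K=0$. The prediction $h_S(x)$ is the right-hand side of the highest-scoring rule that applies to x. Ties are broken by a fixed order on right-hand sides.

### 2.1 Classification

An example is $z=(x,y)$ with $x\subseteq\mathcal X$ and $y\in\{-1,1\}$. Right-hand sides are labels, and a rule applies to x if $a\subseteq x$. The loss is $\ell(h,z)=\mathbb 1[h(x)\ne y]$.

### 2.2 Sequential Event Prediction

An example is a sequence $z=(z_{\cdot,1},\dots,z_{\cdot,T_z})$ of distinct items, with $1\le T_z\le T$. The rule $a\to b$ applies to a partial basket x if $a\subseteq x$ and $b\notin x$. The loss is the fraction of wrong recommendations:

$$\ell(h,z)=\frac1{T_z}\sum_{t=0}^{T_z-1}\mathbb 1\big[h(\{z_{\cdot,1},\dots,z_{\cdot,t}\})\ne z_{\cdot,t+1}\big].$$

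A *max-score recommender* is given by any total order on $A\times\mathcal X$, and follows the first rule that applies. Both algorithms output max-score recommenders.

### 2.3 The Generalization Gap

In both problems, $\mathrm{TrueErr}(h):=\mathbb E_z\,\ell(h,z)$, $\mathrm{EmpErr}(h):=\frac1m\sum_i\ell(h,z_i)$, and

$$\mathrm{Gap}:=\mathrm{TrueErr}(h_S)-\mathrm{EmpErr}(h_S).$$

Let $\Gamma^{\rm class}_{K,\theta}(m,n)$ and $\Gamma^{\rm seq}_{K,\theta}(m,n,T)$ be the suprema of $\mathbb E\,\mathrm{Gap}$ over item sets, tie-breaking orders, distributions, and collections with $|A|\le n$.

The letters c and C denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. The constants $m_0$ and $C_0$ are universal and sufficiently large.

## 3. Generalization

### 3.1 Classification: A Bound Without a Margin

For $K>0$ define

$$\kappa:=\frac{Km}{m+2K},\qquad \beta:=500\,|A|^{2/\kappa}\,\frac{\sqrt m}{\kappa}.$$

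The number κ is RLKM's lower bound on the support of the winning rule (their inequality (5)), evaluated at a label count of $m/2$. If $K\le m$ then $K/3\le\kappa\le K$. If also $|A|\le e^K$, then $\beta\le C\sqrt m/K$. We have not tried to optimize constants.

**Theorem 1** *(Stability of Predictions)* *Consider the adjusted confidence classifier with $K>0$. For every distribution $\mathcal D$, basket x and integer $r\ge1$,*

$$P_S\big(\text{some replacement of at most } r \text{ training examples changes } h_S(x)\big)\le r\beta.$$

The replacements may be chosen with knowledge of S and x.

**Theorem 2** *(0-1 Generalization Bound for Adjusted Confidence)* *In the same setting, $|\mathbb E\,\mathrm{Gap}|\le\beta$ and $\mathbb E\,\mathrm{Gap}^2\le 1/m+8\beta$. Hence, with probability at least $1-\delta$,*

$$\mathrm{TrueErr}(h_S)\le\mathrm{EmpErr}(h_S)+\sqrt{\frac1\delta\Big[\frac1m+8\beta\Big]}.$$

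**Note 1** *(on the size of A)*: With $K=m^{3/4}$, the expected gap is $O(m^{-1/4})$ for as many as $\exp(m^{3/4})$ left-hand sides. The VC bound is already vacuous at $|A|=m$. Since this K is $o(m)$, the score of each fixed rule whose left-hand side has positive probability still converges to its true confidence.

### 3.2 Classification: The Exact Order

**Theorem 3** *(Worst-Case Gap for Classification)* *Let $m\ge m_0$ and $n\ge3$.*

*(i) If $0<K\le m$ and $\ln n\le\max(K,\sqrt m)$, then*

$$\Gamma^{\rm class}_{K,0}(m,n)\asymp\min\Big\{1,\sqrt{\frac nm},\frac{\sqrt m}K\Big\}.$$

*(ii) If $0\le\theta\le0.4m$, then $\Gamma^{\rm class}_{0,\theta}(m,n)\asymp\min\{1,\sqrt{n/m}\}$.*

*(iii) If $\sqrt m\le K\le m$, $\theta=0$ and $m\le n\le e^K$, then the supremum of $\mathbb E\,\mathrm{Gap}^2$ is of order $\sqrt m/K$.*

*All the lower bounds hold using only rules with at most one item on the left.*

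**Note 2** *(on the two algorithms)*: Part (i) says that the adjusted confidence replaces the VC dimension n by $\min\{n,(m/K)^2\}$. Part (ii) says that requiring each rule to cover 40% of the data gives no such reduction. This is consistent with RLKM's bounds, because a margin loss gives almost no credit to an example that is classified correctly by a very small margin.

**Note 3** *(on the dependence on δ)*: By part (iii), no bound of the form $|\mathrm{Gap}|\le C(\sqrt m/K)\,\mathrm{polylog}(1/\delta)$ holds in general, since it would make $\mathbb E\,\mathrm{Gap}^2$ of order at most $m/K^2$.

Some restriction on $|A|$ is necessary.

**Theorem 4** *(Too Many Rules)* *Let $m\ge m_0$ and $1\le K\le m/6$. There are $\mathcal D$ and A with $\ln|A|\le9K\ln m$ such that, with probability at least $1-1/m$, the adjusted confidence classifier has empirical error 0 and true error $1/2$.*

Take $K=m^\alpha$ with $1/2<\alpha<1$. Theorem 2 gives a vanishing gap whenever $\ln|A|\le\frac17(\alpha-\frac12)K\ln m$. So the number of left-hand sides that the algorithm tolerates in the worst case is $\exp(\Theta_\alpha(K\ln m))$.

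### 3.3 Sequential Event Prediction

Call $(x,y)$ a *step* if $x\subseteq\mathcal X$, $|x|\le T-1$ and $y\in\mathcal X\setminus x$. Each recommender h determines the set of steps on which $h(x)=y$.

**Theorem 5** *(VC Dimension for Sequential Event Prediction)* *As h ranges over max-score recommenders, these sets form a class of VC dimension at most $(2T+1)|A|$.*

**Corollary 6** *(Uniform Bound for Sequential Event Prediction)* *Over all max-score recommenders, $\mathbb E\sup_h|\mathrm{TrueErr}(h)-\mathrm{EmpErr}(h)|\le C\sqrt{|A|T/m}$. With probability at least $1-\delta$, the supremum is at most*

$$C\sqrt{\frac{|A|T}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

There are $|A||\mathcal X|$ rules to be ordered, yet $|\mathcal X|$ does not appear, even in a logarithm. The next result shows that neither K nor θ improves on this bound, even when they are used together.

**Theorem 7** *(Worst-Case Gap for Sequential Event Prediction)* *Let $m\ge m_0$, $n\ge2$ and $T\ge C_0\ln n$. For all $0\le K\le m$ and $0\le\theta\le0.4m$,*

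$$\Gamma^{\rm seq}_{K,\theta}(m,n,T)\asymp\min\Big\{1,\sqrt{\frac{nT}m}\Big\}.$$

*The lower bound uses at most $T+1$ items.*

In particular, a constant gap is possible with $O(\log m)$ items.

**Note 4** *(on ties)*: The factor T in this lower bound uses the fixed tie-breaking order. The failure of K and θ does not. If ties are broken uniformly at random, or counted as errors, the same proof gives an expected gap of at least $c\min\{1,\sqrt{n/m}\}-3/\sqrt m$ with $T=n+1$.

### 3.4 Summary of Bounds

In the ranges stated above, the worst-case expected gap has the following order.

| | Adjusted confidence | Max confidence, min support |
|---|---|---|
| Classification | $\min\{1,\sqrt{n/m},\sqrt m/K\}$ | $\min\{1,\sqrt{n/m}\}$ |
| Sequential event prediction | $\min\{1,\sqrt{nT/m}\}$ | $\min\{1,\sqrt{nT/m}\}$ |

## 4. Proofs

We first show that a prediction can change only at a near tie (Lemma 8), and that near ties are rare (Lemma 9). The classification lower bounds come next, followed by the sequential results. Facts (B1)–(B5) are in Appendix A.

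We use the standard VC bound: for a class of sets of VC dimension at most v, the expected supremum of the absolute difference between true and empirical probabilities is at most $C\sqrt{v/m}$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

For Theorem 1, fix x and put $\epsilon:=r/\kappa$. If $\epsilon>1/40$ then $r\beta>1$, so we may assume $\epsilon\le1/40$. Put $\rho:=1-4\epsilon\ge0.9$.

We replace each score f by its odds $f/(1-f)$, which preserves the ranking. The best odds for label y are

$$R_S(y):=\max_{a\in A,\ a\subseteq x}\ \frac{\#(a\cup y)}{\#(a\cup -y)+K}.$$

The rule from $\varnothing$ to the majority label shows that

$$R^*:=\max_yR_S(y)\ge\frac{m/2}{m/2+K}=\frac\kappa K.\tag{1}$$

Call S a *near tie* if $\min_yR_S(y)\ge\rho R^*$.

**Lemma 8** *(Only Near Ties Are Unstable)* *If replacing at most r examples changes $h_S(x)$, then S is a near tie.*

**Proof** Let $y=h_S(x)$ and let $S'$ be the altered sample. Write $R^*=u/v$, where u and v are the numerator and denominator for the best rule. Then $v\ge K\ge\kappa$, and $u\ge KR^*\ge\kappa$ by (1). Each count changes by at most r, so

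$$R_{S'}(y)\ge\frac{u-r}{v+r}\ge\frac{1-\epsilon}{1+\epsilon}R^*.$$

Now take an applicable rule for $-y$, with odds $u'/v'$ on S. We have $r/v'\le r/K=\epsilon\kappa/K$, which is at most ε and at most $\epsilon R^*$. Its odds on $S'$ are therefore at most

$$\frac{u'+r}{v'-r}\le\frac{R_S(-y)+\epsilon R^*}{1-\epsilon}.$$

A change of prediction requires $R_{S'}(-y)\ge R_{S'}(y)$. This gives

$$\frac{R_S(-y)}{R^*}\ge\frac{(1-\epsilon)^2}{1+\epsilon}-\epsilon\ge(1-\epsilon)^3-\epsilon\ge\rho.\qquad\blacksquare$$

**Lemma 9** *(Near Ties Are Rare)* *$P(S\text{ is a near tie})\le r\beta$.*

**Proof** The event is symmetric in the labels, so assume $p:=P(y=1)\le1/2$. By (1), at a near tie any left-hand side a attaining $R_S(1)$ satisfies

$$\#(a\cup1)\ge K\rho R^*\ge\kappa/2.\tag{2}$$

In particular there are no near ties if $p=0$, so assume $p>0$.

*Step 1: a monotone chain of samples.* Let $U_1,U_2,\dots$ be iid draws from $\mathcal D$ conditioned on $y=1$. Let $V_1,\dots,V_m$ be iid draws conditioned on $y=-1$, and let $J\sim\mathrm{Bin}(m,p)$. Take all of these independent, and set

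$$S_j:=(U_1,\dots,U_j,V_1,\dots,V_{m-j}),\qquad0\le j\le m.$$

Up to order, $S_J$ is distributed as S. As j grows, no count $\#(a\cup1)$ decreases and no count $\#(a\cup-1)$ increases. So $R_{S_j}(1)$ is nondecreasing in j and $R_{S_j}(-1)$ is nonincreasing.

*Step 2: two unlikely events.* Let $M:=\min(m,\lfloor e^2mp\rfloor)$. If $S_J$ is a near tie and $J>M$, then $J\ge\max(e^2mp,\kappa/2)$ by (2). By (B1), this has probability at most $e^{-\kappa/2}$.

Let $q_a$ be the probability that the basket of $U_1$ contains a. Let $u_j(a)$ count the baskets among $U_1,\dots,U_j$ that contain a. Put $\lambda:=e^2|A|^{2/\kappa}$, and let F be the event that

$$u_M(a)\ge\max(\kappa/2,\ \lambda Mq_a)\quad\text{for some }a\in A.$$

By (B1) and the union bound, $P(F)\le|A|(e/\lambda)^{\kappa/2}=e^{-\kappa/2}$.

*Step 3: the time spent at a near tie.* Let τ be the first $j\le M$ at which $S_j$ is a near tie, with $\tau=\infty$ if there is none. It is a stopping time for $\mathcal F_j:=\sigma(V_1,\dots,V_m,U_1,\dots,U_j)$.

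When $\tau<\infty$, let $a^*$ attain $R_{S_\tau}(1)$, chosen by a fixed order on A, and put $u:=u_\tau(a^*)$. By (2), $u\ge\kappa/2$. Define

$$H:=\{\tau<\infty,\ u<\lambda Mq_{a^*}\}\in\mathcal F_\tau.$$

Since $u\le u_M(a^*)$, outside F either $\tau=\infty$ or H holds.

On H, let W be the number of further draws $U_{\tau+1},U_{\tau+2},\dots$ needed to see $a^*$ another $w:=\lfloor(\rho^{-2}-1)u\rfloor+1$ times. For $\tau+W\le j\le m$, monotonicity gives

$$R_{S_j}(1)\ge\frac{u+w}uR_{S_\tau}(1)>\rho^{-2}R_{S_\tau}(1)\ge\rho^{-1}R_{S_\tau}(-1)\ge\rho^{-1}R_{S_j}(-1),$$

so $S_j$ is not a near tie. Hence at most W of the samples $S_0,\dots,S_M$ are near ties.

The draws after τ are independent of $\mathcal F_\tau$. Therefore, on H,

$$\mathbb E[W\mid\mathcal F_\tau]=\frac w{q_{a^*}}\le\lambda M\frac wu\le\lambda M\Big(\rho^{-2}-1+\frac2\kappa\Big)\le12\lambda M\epsilon.$$

The last step uses $\rho^{-2}-1\le8\epsilon/0.81\le10\epsilon$ and $1/\kappa\le\epsilon$.

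*Step 4: averaging over J.* The variable J is independent of the chain. By (B2), it takes each value with probability at most $1/\sqrt{mp}$. Thus

$$P(S_J\text{ is a near tie})\le2e^{-\kappa/2}+\frac{\mathbb E[W\mathbb 1_H]}{\sqrt{mp}}\le4\epsilon+12e^4|A|^{2/\kappa}\epsilon\sqrt{mp}.$$

Since $p\le1/2$ and $12e^4/\sqrt2<464$, this is at most $500|A|^{2/\kappa}\epsilon\sqrt m=r\beta$. ■

**Proof** *(Of Theorem 1)* Combine Lemmas 8 and 9. ■

**Proof** *(Of Theorem 2)* We use the exchange argument of Devroye and Wagner (1979) and Bousquet and Elisseeff (2002). The claim is trivial for $m=1$, so let $m\ge2$.

Let $z',z''$ be fresh examples. Form $S'$ from S by replacing $z_1$ with $z'$, and form $S''$ from $S'$ by replacing $z_2$ with $z''$. By exchangeability,

$$\mathbb E\,\mathrm{Gap}=\mathbb E[\ell(h_S,z')-\ell(h_{S'},z')].$$

Theorem 1, applied conditionally on $z'$, bounds its absolute value by β.

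Put $g_i:=\mathrm{TrueErr}(h_S)-\ell(h_S,z_i)$, so that $\mathbb E\,\mathrm{Gap}^2\le1/m+|\mathbb Eg_1g_2|$. With $\Pi(S):=\ell(h_S,z')\ell(h_S,z'')$, exchangeability gives

$$\mathbb Eg_1g_2=\mathbb E[\Pi(S)-2\Pi(S')+\Pi(S'')].$$

The integrand lies in $[-2,2]$. It vanishes unless two replacements in S can change the prediction at $z'$ or at $z''$, an event of probability at most $4\beta$. So $|\mathbb Eg_1g_2|\le8\beta$. The last claim follows from Markov's inequality. ■

The lower bounds for classification all come from one construction.

**Lemma 10** *(Lower Bound for Classification)* *Let $m\ge m_0$, $n\ge3$, $0\le K\le m$ and $0\le\theta\le0.4m$. There are $\mathcal D$ and a collection A of at most n itemsets, each of size at most one, with*

$$\mathbb E\,\mathrm{Gap}\ge c\min\{1,\sqrt{n/m},\sqrt m/K\},$$

*where $\sqrt m/0:=\infty$. If $n\ge m$ and $K\ge\sqrt m$, then also $\mathbb E\,\mathrm{Gap}^2\ge c\sqrt m/K$.*

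**Proof** *The construction.* Put $d:=\min(\lfloor(n-1)/2\rfloor,\lfloor m/400\rfloor)$ and $\mu:=m/(10d)$, so that $40\le\mu\le m/10$. The items are $e_{j,y}$ for $1\le j\le d$ and $y=\pm1$. The collection A consists of $\varnothing$ and the single items. The distribution is as follows.

- For each y, with probability 0.45 the basket is $\{e_{1,y},\dots,e_{d,y}\}$ and the label is y. Call these two baskets *heavy*.
- With probability 0.1, the basket is $x_j:=\{e_{j,1},e_{j,-1}\}$ for a uniform j, and the label is an independent fair sign.

Let $N_\pm$ count the two heavy baskets in S, and put $N:=N_++N_-$ and $Z:=N_+-N_-$. Let $\mathcal G$ be the event that both counts lie in $[0.44m,0.46m]$. By Hoeffding's inequality, $P(\mathcal G^c)\le4e^{-cm}$.

*The predictions.* On $\mathcal G$, every left-hand side meets the threshold θ. Each rule $e_{j,y}\to y$ beats $e_{j,y}\to-y$. It also beats both rules with empty left-hand side, because

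$$\frac{0.44m}{0.56m+K}>\frac{0.56m}{m+K}\qquad\text{for }0\le K\le m.$$

So the heavy baskets are classified correctly, and $x_j$ is classified by the better of $e_{j,1}\to1$ and $e_{j,-1}\to-1$.

Let $k_\pm$ count the copies of $(x_j,\pm1)$ in S. Put $\nu_j:=k_++k_-$ and $\Delta_j:=k_+-k_-$. The two scores are $(N_\pm+k_\pm)/(N_\pm+\nu_j+K)$. Their difference has the sign of

$$(N_++k_+)(k_++K)-(N_-+k_-)(k_-+K)=\Delta_j\Big(\frac N2+\nu_j+K\Big)+Z\Big(K+\frac{\nu_j}2\Big).\tag{3}$$

On $\mathcal G$, the true error is 0.05 and the number of training errors at $x_j$ is $(\nu_j-h_S(x_j)\Delta_j)/2$. Hence, on $\mathcal G$,

$$\mathrm{Gap}=\frac12\Big(\frac Nm-0.9\Big)+G,\qquad G:=\frac{\mathbb 1_{\mathcal G}}{2m}\sum_{j=1}^dh_S(x_j)\Delta_j.\tag{4}$$

The first term has mean zero and variance at most $1/m$.

*The mean of G.* Fix j. Given N and $\nu_j$, the variables Z and $\Delta_j$ are independent sums of N and $\nu_j$ fair signs. The event $\mathcal G$ depends only on N and $|Z|$.

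Condition on $N,\nu_j,\Delta_j,|Z|$ and average over the sign of Z. For at least one choice of that sign, the two terms of (3) do not oppose each other. So on $\mathcal G$ the average of $h_S(x_j)\Delta_j$ is nonnegative. It equals $|\Delta_j|$ when the first term of (3) exceeds the second in absolute value.

Put

$$t:=\min\Big\{\sqrt m,\ \frac{m\sqrt\mu}{5(K+\mu)}\Big\}.$$

Then $t\ge1$, since $\mu\ge40$ and $K+\mu\le1.1m$. Consider the event

$$0.89m\le N\le0.91m,\qquad\mu/2\le\nu_j\le2\mu,\qquad|\Delta_j|\ge\sqrt\mu/2,\qquad|Z|\le t.$$

The first two conditions hold together with probability at least 0.8, by Chebyshev's inequality. By (B3), the whole event has probability at least $ct/\sqrt m$. It implies $\mathcal G$. On it, the two terms of (3) have absolute values at least $0.22m\sqrt\mu$ and at most $0.2m\sqrt\mu$, respectively. Summing over j and using $d/m=1/(10\mu)$,

$$\mathbb EG\ \ge\ \mathbb E\big[G\,\mathbb 1[|Z|\le t]\big]\ \ge\ \frac{ct}{\sqrt{\mu m}}\ \ge\ c\min\Big\{\frac1{\sqrt\mu},\frac{\sqrt m}K\Big\}.\tag{5}$$

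The last step uses $\sqrt m/\mu\ge1/\sqrt\mu$. Now $1/\sqrt\mu\asymp\min\{1,\sqrt{n/m}\}$, and (4) gives $\mathbb E\,\mathrm{Gap}\ge\mathbb EG-2P(\mathcal G^c)$. The right side of (5) is at least $c/\sqrt m$, so the exponentially small term is absorbed. This proves the first claim.

*The second moment.* If $n\ge m$ and $K\ge\sqrt m$, then $\mu\le80$ and $t\asymp m/K$. By (B2), $P(\mathcal G,\ |Z|\le t)\le Ct/\sqrt m$. The Cauchy–Schwarz inequality and (5) give

$$\mathbb EG^2\ge ct/\sqrt m\ge c\sqrt m/K.$$

By (4), $\mathbb E(\mathrm{Gap}-G)^2\le C/m$. This is negligible in comparison, because $\sqrt m/K\ge1/\sqrt m$. ■

**Proof** *(Of Theorem 3)* Lemma 10 gives all the lower bounds.

For the upper bounds, the gap is always at most 1. By RLKM's Theorem 1, classifiers that follow the first applicable rule in a total order on $A\times\{-1,1\}$ have VC dimension $|A|$. So $\mathbb E\,\mathrm{Gap}\le C\sqrt{n/m}$. This proves (ii), and it proves (i) for $K\le\sqrt m$. In the remaining cases $n\le e^K$, so $\beta\le C\sqrt m/K$ and Theorem 2 completes the proof. ■

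**Proof** *(Of Theorem 4)* Take $m^3$ items. The basket is $\mathcal X\setminus\{i\}$ for a uniform i, and the label is an independent fair sign. Every classifier has true error $1/2$.

Put $s:=\lceil2K\rceil$. Let A consist of $\varnothing$ and the sets $\mathcal X\setminus I$ with $|I|=s$. Then $\ln|A|\le3s\ln m\le9K\ln m$. The set $\mathcal X\setminus I$ is contained in $\mathcal X\setminus\{i\}$ exactly when $i\in I$.

With probability at least $1-1/m$, the training baskets are distinct and each label occurs between $0.4m$ and $0.6m$ times. Since $s\le0.4m$, each training example is then covered by a correct rule of score $s/(s+K)\ge2/3$. Every incorrect rule covering it has score at most $\max\{(s-1)/(s+K),\,0.6\}$. ■

For Theorem 5 we need a known splitting lemma (Pym and Perfect, 1970), whose short derivation we include.

**Lemma 11** *(Splitting)* *Let ψ and χ be nondecreasing, integer-valued submodular functions on the subsets of a finite set B, both zero on $\varnothing$. Suppose $|J|\le\psi(J)+\chi(J)$ for all $J\subseteq B$. Then B has a partition $B_1\cup B_2$ with $|J|\le\psi(J)$ for all $J\subseteq B_1$ and $|J|\le\chi(J)$ for all $J\subseteq B_2$.*

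**Proof** We use two standard facts (Oxley, 2011, Chapter 11). First, the sets all of whose subsets satisfy $|J|\le\psi(J)$ are the independent sets of a matroid, with rank function $r_\psi(J)=\min_{J_1\subseteq J}(\psi(J_1)+|J\setminus J_1|)$. Second, B splits into independent sets of two matroids if their ranks sum to at least $|J|$ on every $J\subseteq B$. Here, for minimizers $J_1$ and $J_2$,

$$r_\psi(J)+r_\chi(J)\ge(\psi+\chi)(J_1\cap J_2)+|J\setminus(J_1\cap J_2)|\ge|J|.\qquad\blacksquare$$

**Proof** *(Of Theorem 5)* Take more than $(2T+1)|A|$ steps $(x_i,y_i)$. We will find a subset B, and a pattern of right and wrong predictions on B, that no recommender realizes.

*Two submodular functions.* For a set J of indices, put $J_a:=\{i\in J:a\subseteq x_i\}$. If $J_a\ne\varnothing$, define

$$C_a(J):=\bigcap_{i\in J_a}x_i,\qquad\psi_a(J):=2T-|C_a(J)|\in[T+1,2T].$$

Otherwise put $\psi_a(J):=0$. Each $\psi_a$ is nondecreasing. To check submodularity for J and $J'$, consider three cases.

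- If $J_a$ or $J'_a$ is empty, equality holds.
- If they are nonempty and disjoint, then $\psi_a(J\cap J')=0$ and $\psi_a(J\cup J')\le2T\le\psi_a(J)+\psi_a(J')$.
- If they intersect, use $C_a(J\cup J')=C_a(J)\cap C_a(J')$ and $C_a(J\cap J')\supseteq C_a(J)\cup C_a(J')$.

Let $\psi:=\sum_{a\in A}\psi_a$. Let $\chi(J)$ be the number of $a\in A$ with $J_a\ne\varnothing$, which is also nondecreasing and submodular. Then $\phi:=\psi+\chi\le(2T+1)|A|$.

*The set B.* Choose a minimal I with $|I|>\phi(I)$, and remove one element to get B. Every $J\subseteq B$ has $|J|\le\phi(J)$, and

$$|B|\le\phi(B)\le\phi(I)\le|B|.$$

So $|B|=\phi(B)=\phi(I)$, which is positive because $\varnothing\in A$. Split B by Lemma 11. Since $|B_1|+|B_2|=\psi(B)+\chi(B)$, we must have $|B_1|=\psi(B)$ and $\chi(B_2)=\chi(B)$. The second equality lets us choose, for each a with $B_a\ne\varnothing$, an index $i(a)\in B_2$ with $a\subseteq x_{i(a)}$.

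*A matching.* Let Q be the set of rules $a\to b$ that apply to some step of B and have $b\in x_{i(a)}\cup\{y_{i(a)}\}$. It contains at most T rules for each a. We claim that the rules of Q can be matched to distinct steps of $B_1$ to which they apply.

Let $Q'\subseteq Q$ have $k_a$ rules with left-hand side a. Let J be the set of steps in $B_1$ to which no rule of $Q'$ applies. Consider an a with $k_a>0$. If $J_a=\varnothing$, then $\psi_a(B)-\psi_a(J)>T\ge k_a$. Otherwise the $k_a$ right-hand sides all lie in $C_a(J)\setminus C_a(B)$, and again $\psi_a(B)-\psi_a(J)\ge k_a$. Hence

$$|B_1\setminus J|\ge\psi(B)-\psi(J)\ge|Q'|,$$

and Hall's theorem gives the matching.

*The pattern.* Require every step of $B_2$ to be predicted correctly. If $a\to b$ is matched to i, require step i to be predicted correctly exactly when $y_i\ne b$.

Suppose some recommender meets these requirements. Let $a\to b$ be its first rule that applies to any step of B. The recommender predicts b on every step of B to which this rule applies. If the rule is in Q, this violates the requirement at its matched step. If it is not in Q, then it applies to step $i(a)\in B_2$ and is wrong there. Both cases are contradictions. ■

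**Proof** *(Of Corollary 6)* Choose one step uniformly at random from each training basket. These steps are iid, and h errs on each with probability $\mathrm{TrueErr}(h)$. Given S, the expected fraction of them on which h errs is $\mathrm{EmpErr}(h)$. Jensen's inequality, Theorem 5 and the VC bound give the first claim. Replacing one basket changes the supremum by at most $1/m$, so McDiarmid's inequality gives the second. ■

**Proof** *(Of Theorem 7)* The upper bound is Corollary 6.

*The construction.* Put $L:=\lfloor T/3\rfloor$ and $d:=n-1$. In tie-breaking order, the items are $b_1,\dots,b_L$, then $g_1,\dots,g_L$, then L *code* items, and finally one *filler* item. Since $T\ge C_0\ln n$, there are distinct sets $a_1,\dots,a_d$, each consisting of $\lfloor L/2\rfloor$ code items. Let $A:=\{\varnothing,a_1,\dots,a_d\}$. The distribution is as follows.

- With probability 0.55 the basket is *full*: it lists all $3L$ non-filler items in a fixed order.
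- With probability 0.4 it consists of the filler alone.
- Otherwise it is one of the *rare* baskets $z^{j,i}$, for $1\le j\le d$ and $0\le i\le L$. Each has probability $q:=1/(20d(L+1))$.

The basket $z^{j,0}$ lists $a_j$ and then $b_1,\dots,b_L$. For $i\ge1$, the basket $z^{j,i}$ lists $a_j$, then all of $b_1,\dots,b_L$ except $b_i$, and then $g_1,\dots,g_L$.

*The predictions.* Let $\mathcal G$ be the event that S has at least $0.54m$ full baskets and at least $0.39m$ filler baskets. Then $P(\mathcal G^c)\le2e^{-cm}$.

On $\mathcal G$, every left-hand side meets the threshold, and the filler is the least frequent item. Every rule from an $a_j$ to a non-filler item beats every rule from $\varnothing$, because

$$\frac{0.54m}{0.61m+K}>\frac{0.61m}{m+K}\qquad\text{for }0\le K\le m.$$

Full baskets add the same amount to the counts of all non-filler items. So on $\mathcal G$, at a proper prefix x of $z^{j,i}$, the algorithm recommends the most frequent non-filler item outside x. Frequency is counted among the copies of $z^{j,0},\dots,z^{j,L}$ in S if $a_j\subseteq x$, and among all rare baskets in S otherwise.

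Let $\tilde\ell(S,z)$ be the loss of this counting procedure on a rare basket z. It is defined for samples of any size and depends only on their rare baskets.

*Reduction to adding one basket.* If $N_z$ counts the copies of z in S, then

$$\mathrm{Gap}=\sum_z\big(P(z)-N_z/m\big)\,\ell(h_S,z).$$

The full and filler baskets together contribute at least $-1/\sqrt m$ in expectation. Replacing ℓ by $\tilde\ell$ on rare baskets costs at most $2P(\mathcal G^c)\le1/\sqrt m$.

Let $S^-\sim\mathcal D^{m-1}$. For a rare z, exchangeability gives $\mathbb E[N_z\tilde\ell(S,z)]=mq\,\mathbb E\,\tilde\ell(S^-+z,z)$, where $S^-+z$ is $S^-$ with z added. Applying (B4) to the number of rare baskets gives $\mathbb E\,\tilde\ell(S,z)\ge\mathbb E\,\tilde\ell(S^-,z)-1/\sqrt m$. Therefore

$$\mathbb E\,\mathrm{Gap}\ge q\sum_{z\text{ rare}}\mathbb E\big[\tilde\ell(S^-,z)-\tilde\ell(S^-+z,z)\big]-\frac3{\sqrt m}.\tag{6}$$

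*The effect of that basket.* Adding z raises the relevant count of each item of z by one and leaves the other counts unchanged. A step of z that was predicted correctly therefore remains correct. So each difference in (6) is nonnegative for every $S^-$.

Now let $z=z^{j,i}$ with $i\ge1$, and suppose $S^-$ contains $z^{j,i}$ and $z^{j,0}$ equally often. At each of the last L steps of z, the item $b_i$ has the same count as the remaining g's and wins the tie. All L predictions are wrong. Once z is added, the remaining g's lead strictly and are recommended in order, so all L predictions are right. Since z has at most $3L$ items, the loss falls by at least $1/3$.

By (B5), the two counts are equal with probability at least $c\min\{1,1/\sqrt{mq}\}$. The baskets with $i\ge1$ have total probability at least $1/40$, and $1/q\asymp nT$. So (6) gives

$$\mathbb E\,\mathrm{Gap}\ge c\min\{1,\sqrt{nT/m}\}-3/\sqrt m.$$

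For large $m_0$ and $C_0$, the last term is at most half of the first. This proves the theorem.

For Note 4, take $L=1$, use d code items, and let each $a_j$ be a single one of them. Under either convention for ties, adding z still cannot increase its expected loss. When the two counts are equal, adding z lowers the expected loss at the second of its two steps by at least $1/2$. The rest of the proof is unchanged. ■

## 5. Related Works

**Association Rules and Decision Lists**

The algorithms, the sequential framework, the VC dimension $|A|$ for classification, and the weak support bound behind (1) are due to RLKM. See also the conference and journal versions (Rudin et al., 2011, 2013). Their stability bounds contain the factor $1/\gamma$, and those for the adjusted confidence also involve the probability of the rarest itemset, item or label. Theorem 2 has neither dependence.

Pellegrina and Vandin (2024) bound the VC dimension of rule lists of limited length. The lists here have no such limit. Riondato and Upfal (2014) use the basket length to bound the VC dimension of itemsets, which controls estimates of support and confidence but not the outcome of near ties. For sequential event prediction, counting the possible orderings of the top T rules for each left-hand side gives dimension $O(|A|T\log(|A||\mathcal X|))$. Theorem 5 removes the logarithm, and Theorem 7 shows that the resulting order is optimal in its range.

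**Algorithmic Stability**

The uniform stability bounds of Bousquet and Elisseeff (2002) were sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020). These improvements do not help with the 0-1 loss of a deterministic classifier, whose uniform stability is either 0 or 1.

The closest predecessors of Theorem 1 are the distribution-free results of Rogers and Wagner (1978) for local rules and Devroye and Wagner (1979) for potential function rules. The latter also rest on the rarity of close votes, where a vote is a sum over examples. Stability of predictions under adversarial replacements appears in work on targeted poisoning (Hanneke et al., 2022). Recent methods obtain stable predictions by randomizing the learner (Chornomaz et al., 2025) or by returning sets of labels (Soloff et al., 2024). Theorem 1 applies to the adjusted confidence algorithm without modification.

**Anti-Concentration and Matchings**

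Counting how long a monotone chain stays in a window is in the spirit of the Littlewood–Offord argument of Erdős (1945). Belloni et al. (2024) bound the concentration of a difference of Gaussian maxima in terms of variances, correlations and an expected maximum. Lemma 9 treats maxima of ratios of counts, with no condition on correlations, and pays only the factor $|A|^{2/\kappa}$ for their number. The use of Hall's theorem in Theorem 5 follows the treatment of minimal non-two-colorable hypergraphs by Aharoni and Linial (1986).

## 6. Conclusion

Under the 0-1 loss, hard and soft support conditions behave differently. The adjusted confidence guarantees generalization in binary classification once $K\gg\sqrt m$, even with exponentially many rules. A minimum support threshold of up to 40% of the data does not improve the worst-case order. In sequential event prediction neither does, and the worst case is governed by the number of left-hand sides times the basket length.

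These are worst-case statements about the gap between training and test error, and they do not identify the K with the best test error on a given dataset. We have not determined the order for thresholds above $0.4m$, or for classification with more than two labels.

## References

R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43, 1986.

A. Belloni, E. X. Fang, and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

B. Chornomaz, Y. Koren, S. Moran, and T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.

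L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

L. Devroye and T. J. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 25(5):601–604, 1979.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. arXiv:2210.02713, 2022.

J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.

L. Pellegrina and F. Vandin. Scalable rule lists learning with sampling. In *KDD*, 2024.

J. S. Pym and H. Perfect. Submodular functions and independence structures. *Journal of Mathematical Analysis and Applications*, 30, 1970.

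M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Transactions on Knowledge Discovery from Data*, 8(4), 2014.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6(3):506–514, 1978.

C. Rudin, B. Letham, A. Salleb-Aouissi, E. Kogan, and D. Madigan. Sequential event prediction with association rules. In *COLT*, pages 615–634, 2011.

C. Rudin, B. Letham, E. Kogan, and D. Madigan. A learning theory framework for sequential event prediction and association rules. Working Paper OR 394-12, MIT Operations Research Center, 2012.

C. Rudin, B. Letham, and D. Madigan. Learning theory analysis for association rules and sequential event prediction. *Journal of Machine Learning Research*, 14:3441–3492, 2013.

J. A. Soloff, R. F. Barber, and R. Willett. Building a stable classifier with the inflated argmax. arXiv:2405.14064, 2024.

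## Appendix A. Binomial Facts

Let $X\sim\mathrm{Bin}(m,p)$.

**(B1)** *For $s>0$, $P(X\ge s)\le(emp/s)^s$.* This is Chernoff's bound.

**(B2)** *If $0<p\le1/2$, then $P(X=j)\le1/\sqrt{mp}$ for every j.* On $[-\pi,\pi]$, the characteristic function has modulus at most $\exp(-2mp(1-p)\xi^2/\pi^2)$. Fourier inversion gives $P(X=j)\le\sqrt{\pi/(8mp(1-p))}$.

**(B3)** *Let Z be a sum of N independent fair signs, with $1\le N\le m$. Then $P(Z^2\ge N/2)\ge1/12$, and $P(|Z|\le t)\ge t/(8\sqrt m)$ for $1\le t\le\sqrt m$.* The first claim is the Paley–Zygmund inequality with $\mathbb EZ^4\le3N^2$. For the second, the interval $[-2\sqrt m,2\sqrt m]$ has probability at least $3/4$ and contains at most $3\sqrt m$ integers of the parity of N. At least $t/2$ of these lie in $[-t,t]$, and they are the most likely ones.

**(B4)** *If $0<p\le1/2$ and $m\ge2$, the total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Bin}(m-1,p)$ is at most $1/\sqrt m$.* By unimodality, the distance is p times the largest point mass of $\mathrm{Bin}(m-1,p)$. Now apply (B2).

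**(B5)** *Two distinct outcomes, each of probability $q\le1/4$, occur equally often in $m-1$ independent trials with probability at least $c\min\{1,1/\sqrt{mq}\}$.* The difference of the two counts has characteristic function $(1-2q+2q\cos\xi)^{m-1}\ge0$, so 0 is its most likely value. Its variance is $\sigma^2\le2mq$. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sigma+1$ integers.
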